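# Hierarchical Inference with a Spare Buffer Slot

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Hierarchical Inference (HI) device sends low-confidence tasks to a server through an offload queue, and receives labels only for the tasks it sends. Prior work learns the best stable confidence threshold, with regret that grows with the horizon. Yet the best stable threshold is simply the largest one, and identifying it takes no labels. We ask what is left to learn, and how much extra buffer the learning needs. Arrivals, service, confidences and errors are arbitrary. The benchmark is the best of $K$ thresholds whose queue never exceeds $B$, and the device has $B+s$ buffer slots. We determine the minimax regret up to absolute constants for all $0\le s\le B$, when $\log K\ge(\log B)^2$. It does not depend on the horizon. It is $\Theta(\sqrt{BK})$ with no spare slot, $\Theta(B\log K\,\log\log K/\log\log\log K)$ with one spare slot, and $\Theta(B\log K)$ once $s\ge\log\log K$. Both labels and randomization are essential: a policy lacking either has minimax regret of order $BK^{1/c}$ with a buffer $c$ times as large, for every fixed integer $c$.**

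***Index Terms*—inference offloading, online learning, admission control, selective feedback, minimax regret.**

## I. Introduction

In Hierarchical Inference (HI), a small local model classifies every task and reports a confidence value. Tasks of low confidence are offloaded to an accurate remote model. Nomula, Parag, Ganesh and Champati [1] placed a first-come, first-served queue between the two models, and sought the confidence threshold that minimizes mismatch error subject to queue stability. Their BOLD Hedge-Q policy estimates the error of each threshold from the delayed remote labels. For stochastic traffic, its average error is asymptotically within $O(1/V)$ of the optimum, with a queue of about $V$ tasks.

This problem has a special feature. Raising the threshold never adds an error and never shortens the queue. The optimal threshold is therefore the largest stable one, whatever the labels are. Moreover, the device can simulate the queue of every threshold without offloading anything. It may seem that labels and random exploration are unnecessary.

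In this article, we show that both are necessary. A device that follows the largest threshold not yet seen to overflow can fill its buffer with tasks that the eventual benchmark never sends. It cannot take them back, and this can happen once per threshold. Labels tell the device when that risk is worth taking. Collecting labels carries the same risk, but a single spare buffer slot, used at random, removes nearly all of it.

### A. Contributions

Let $R(K)$ be the minimax regret with buffer $B+s$, against the best threshold whose queue never exceeds $B$, over inputs of every length. Let $\psi(x)\triangleq 1+x/\log(2+x)$.

1) For $K\ge4$ and $\log K\ge(\log B)^2$, we prove, with absolute constants,
$$
R(K)=\begin{cases}\Theta\big(\sqrt{BK}\big), & s=0,\\[2pt] \Theta\Big(B\log K\cdot\psi\big(\tfrac{\log\log K}{s}\big)\Big), & 1\le s\le B.\end{cases}\tag{1}
$$
2) The upper bounds are attained by a new policy, Gated Hedge, which needs no knowledge of the horizon (Theorem 1). The lower bounds hold for all randomized policies (Theorem 2).
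3) For deterministic policies, and for randomized policies that ignore labels, the minimax regret with buffer $cB$ is $\Theta(BK^{1/c})$ for each fixed integer $c$ (Theorem 3).
4) For i.i.d. traffic over $T$ slots, Gated Hedge has $O(\log T)$ queue length and $O(\log T)$ excess errors (Corollary 1). The analysis in [1] gives $O(T/V+V^{1/3}T^{2/3})$ excess errors, which is at best $O(T^{3/4})$.

### B. Related Work

Online threshold learning for HI was studied with per-offload costs in [2], [3], and with long-term resource constraints in [4], [5]. The closest work is [1], from which we take the queue, the feedback model and the threshold class. Learning from a congested reviewer is also studied in [6] and [7]. For i.i.d. inputs, [7] obtains $\tilde O(\sqrt{KT})$ worst-case and $O(K\log T)$ gap-dependent regret against the optimal dynamic policy. That benchmark is richer than ours, whereas our inputs are arbitrary.

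For adversarial constraints and general experts, [8] competes with the best always-feasible expert, with regret of order at least $\sqrt T$. Limits on the number of outstanding observations are treated in [9]. To our knowledge, no earlier work gives horizon-free regret for an offload queue on arbitrary inputs, or determines its dependence on spare buffer.

We use several known ideas. Our feasibility condition is a burstiness constraint in the sense of [10]. Counting lost tasks follows [11], and giving the online policy extra space follows [12]. Labels revealed only on acceptance are apple tasting feedback [13]. Our policy includes Hedge [14] on randomly sampled labels, as in [1], [2], and systematic sampling [15]. The recursion in Lemma 8 is the folklore egg-dropping recursion. Related trade-offs between two kinds of mistakes appear in [16].

*Notation:* We write $[n]=\{1,\dots,n\}$, $y^+=\max\{y,0\}$ and $\log=\log_2$. Intervals of thresholds contain only integers.

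## II. System Model

### A. Task Arrivals and Service

**Definition 1 (Input).** An input is a finite sequence of events, fixed before the device draws its random bits. Each event is an *arrival* or a *token*. The $n$th arrival is a task with confidence *level* $Z_n\in[K-1]$ and label $\Phi_n\in\{0,1\}$. The task is *mismatched* if $\Phi_n=1$, meaning that the local and remote inferences differ. A token is an opportunity to serve one task.

A time slot of [1] with $a_t$ arrivals and service capacity $C_t$ is $a_t$ arrivals followed by $C_t$ tokens. We measure all queue lengths after every event.

### B. Queue Evolution and Offload Policies

The offload queue starts empty and holds at most $V=B+s$ tasks. Each token serves the oldest queued task, if there is one, and reveals its label. As in [1], the device observes every token, and a queued task cannot be withdrawn.

**Definition 2 (Policy).** On seeing $Z_n$, a policy $\pi$ chooses an offload indicator $I_n\in\{0,1\}$ from its past observations and random bits. It must choose $I_n=0$ if the buffer is full. Its mismatch error is $E^\pi\triangleq\sum_n\Phi_n(1-I_n)$. A policy is *label-free* if its decisions do not depend on labels.

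**Definition 3 (Feasible threshold).** Threshold $\theta\in\{0,\dots,K-1\}$ offloads exactly the tasks with $Z_n\le\theta$ into its own unlimited queue $Q^\theta$. Its error is $E^\theta$. It is *feasible* if $Q^\theta$ never exceeds $B$. The *ceiling* $u$ is the largest threshold that is feasible for the events seen so far.

Let $u_n$ be the ceiling just after arrival $n$, with $u_0=K-1$. The device can compute $u_n$ before choosing $I_n$. The ceiling never increases, and we denote its final value by $\theta^*$. We call task $n$ *good* if $Z_n\le\theta^*$.

### C. Problem Formulation

Since $E^\theta$ is nonincreasing in $\theta$, the best feasible threshold is $\theta^*$. The regret of $\pi$ on an input is
$$
\mathbb E E^\pi-E^{\theta^*}=\mathbb E\sum_n\Phi_n\big(\mathbb 1_{\{Z_n\le\theta^*\}}-I_n\big).\tag{2}
$$
Let $r(\pi)$ be its supremum over all inputs.

**Problem 1.** *For given $B$ and $s$, determine $R(K)\triangleq\inf_\pi r(\pi)$.*

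*Remark 1.* The empty input gives $R(K)\ge0$, and $R(1)=0$. If $s<0$ and $K\ge2$, then $R(K)=\infty$: repeatedly send $B$ mismatched tasks of level 1 followed by $B$ tokens. We assume $s\ge0$ from now on.

## III. Shadow Queue Analysis

We compare the device with a priority queue that is allowed to discard tasks.

**Definition 4 (Shadow queue).** At arrival $n$, the shadow queue *evicts* all its tasks of level above $u_n$, and then admits task $n$ if $Z_n\le u_n$. Each token serves a shadow task of smallest level, if there is one. Let $\mathcal E$ be the set of tasks that are ever evicted, and let $e(n)$ be the arrival that evicts $n\in\mathcal E$.

These objects depend only on the input.

**Lemma 1.**

*(i) The shadow queue holds at most $B$ tasks.*

*(ii) For any numbers $y_i\ge0$, we have $\sum_{n\in\mathcal E}\sum_{n<i\le e(n)}y_i\le B\sum_i y_i$.*

*(iii) If an interval of events contains $\tau$ tokens and ends with ceiling $u$, it contains at most $B+\tau$ arrivals of level at most $u$.*

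*Proof:* By induction on events, the shadow queue holds exactly $Q^\theta$ tasks of level at most $\theta$, for every $\theta\le u$. Taking $\theta=u$ gives (i). All tasks with $n<i\le e(n)$ are in the shadow queue just before arrival $i$, which gives (ii). If (iii) failed, $Q^u$ would exceed $B$ at the end of the interval. ∎

**Lemma 2.** *Consider an interval of events that starts with $Q_0$ tasks in the device queue, and during which $G$ tasks of $\mathcal E$ are offloaded. Let $u$ be the ceiling at its end. At most $(Q_0+G-s)^+$ arrivals of level at most $u$ find the buffer full during the interval.*

*Proof:* Cut the interval at each token that finds the device queue empty. A piece starts with $q$ queued tasks, where $q=Q_0$ for the first piece and $q=0$ otherwise. Suppose it contains $G'$ offloads from $\mathcal E$ and $f\ge1$ of the arrivals being counted. Let $\tau$ tokens of the piece precede the last such arrival.

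Before that arrival, the piece has exactly $V-q+\tau$ offloads. We consider only policies that never offload a task with $Z_n>u_n$, so at least $V-q+\tau-G'$ of these enter the shadow queue and are never evicted. Together with the $f$ counted tasks, each has been served from the shadow queue by one of the $\tau$ tokens or is still there. Hence $V-q+\tau-G'+f\le\tau+B$, that is, $f\le q+G'-s$. Sum over the pieces with $f\ge1$. ∎

The restriction on policies stated in this proof is part of the hypothesis of Lemma 2, and our policy satisfies it.

*Remark 2.* The shadow queue never loses a good task. A device that could reorder and discard queued tasks would thus have no regret, even with $s=0$. The difficulty comes from the irrevocable queue of [1].

## IV. Gated Hedge

Let $K\ge4$ and $0\le s\le B$. The policy uses the parameters
$$
N=B+V,\qquad b=\max\{1,\lceil s/2\rceil\},\qquad x=\frac{\log\log K}{\max\{s,1\}},\qquad A=1+\lceil\psi(x)\rceil,
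$$
$$
L=1+\lfloor\log_AK\rfloor,\qquad \delta=\frac1{32},\qquad \kappa=\min\Big\{\delta,\frac{b}{2\log(L+1)}\Big\},\qquad \rho=\frac1{8B}.
$$
We set $\epsilon=(BK)^{-1/2}$ if $s=0$, and $\epsilon=1$ otherwise. The *depth* of task $n$ is $d_n\triangleq u_n-Z_n+1$.

The policy has two parts. A few random probes search the high confidence levels for mismatches, using the spare slots. A mismatch opens a gate, and tasks below the gate are handed to Hedge. If the mismatch lies above $\theta^*$, the probe has corrected an error that the benchmark makes. This gain pays for the later failure of the gate.

### A. Gates and Probes

**Definition 5 (Gates and frames).** A *gate* is a threshold carrying a *tag* in $[L+1]$. It is *live* while it is at most $u$. Initially the only gate is $0$, with tag $L+1$. Let $a$ be the largest live gate. After $u$ and $a$ are updated at arrival $n$, the task is *passed* if $Z_n\le a$, and is a *candidate* if $a<Z_n\le u_n$.

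Time is divided into *frames* by a counter $k$. The counter is reset to $0$ at the start of a frame and whenever $a$ drops. It decreases by one at each passed task, after any reset, and increases by one at each token. The frame ends when $k=V+1$. Gates are added only between frames.

**Definition 6 (Probes).** At the start of a frame, let $v$ be the ceiling and $\mathcal C$ the set of tags of live gates. *Class* $i\in[L]$ consists of the levels $z$ with $A^{i-1}\le v-z+1<A^i$. A class is *intact* while all its levels are at most $u$.

For $0\le i\le L$, let $c_m(i)$ be the $m$th smallest element of $\mathcal C$ above $i$, or $L+1$ if there are fewer than $m$. Define
$$
H(i)\triangleq\sum_{m\ge1}2^{-m}\big(c_m(i)-i\big)\in[1,L+1],\qquad
\alpha_i\triangleq\begin{cases}\delta,&i\in\mathcal C,\\ \kappa/H(i),&i\notin\mathcal C,\end{cases}
$$
and $S_i\triangleq\sum_{j=1}^i\alpha_j$. Draw $U$ uniformly from $[0,1)$. Class $i$ is *active* if $\lfloor S_i+U\rfloor>\lfloor S_{i-1}+U\rfloor$, which has probability $\alpha_i$. Independently, draw a uniform rank in $[2N]$ for each class.

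Suppose candidate $n$ arrives in an active, intact class $i$, and its position among the frame's candidates of that class equals the drawn rank. It then becomes a *probe* with probability $\min\{1,2N\epsilon d_n/\alpha_i\}$. A probe is offloaded unless the buffer is full.

**Definition 7 (Alarms).** A probe $n$ is an *alarm* in either of two cases:

- it is offloaded and mismatched;
- it finds the buffer full, and its level is at most the ceiling at the end of its frame.

At the end of the next frame, an alarm opens the two gates $Z_n$ and $Z_n+\lfloor d_n/2\rfloor$. Both are tagged with the class of the probe.

Every complete frame has more than $V$ tokens, so the label arrives in time.

### B. Hedge for Passed Tasks

**Definition 8 (Hedge decision).** Each task has an independent coin $\xi_n$ with mean $\rho$. A passed task is *regular* if it does not find the buffer full. A regular task with $\xi_n=1$ is a *sample*.

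At arrival $n$, give threshold $\theta$ the weight $2^j$, where $j$ counts the earlier samples of level at most $\theta$ that are mismatched or still queued. Let $\tilde p_n$ be the weight of $[Z_n,u_n]$ divided by the weight of $[0,u_n]$, and let $q_n\triangleq\min\{1,2\tilde p_n\}$. A regular task is offloaded if $\xi_n=1$, or if a fresh coin with mean $q_n$ equals one.

**Algorithm 1** Gated Hedge

1. At the start of a frame, draw the active classes and ranks.
2. At arrival $n$, update $u$, $a$ and $k$.
   - If $n$ is regular, apply Definition 8.
   - If $n$ is a probe and the buffer is not full, offload it.
   - Otherwise, accept the local inference.
3. At a token, record any revealed label and update $k$.
4. If $k=V+1$, open the gates of the previous frame's alarms and start a new frame.

*Remark 3.* Given the input and the history at the start of a frame, the frame's extent is determined. So are its candidates, their classes, and the times at which classes stop being intact.

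## V. Performance Analysis

### A. Regret for Gated Hedge

**Theorem 1.** *For $K\ge4$ and $0\le s\le B$, the regret of Gated Hedge on every input is*
$$
O\big(B\,\psi(x)\log K+\mathbb 1_{\{s=0\}}\sqrt{BK}\big).
$$

Fix an input. Append enough tokens that every frame containing an arrival is completed, which does not change the regret. Let $P_t$ be the number of probes in frame $t$, with $P_0=0$. Let $\Gamma$ be the number of gates above $\theta^*$ that are ever opened, counted with multiplicity.

**Lemma 3.**

*(i) At any time, at most $N$ candidates of the current frame have level at most $u$.*

*(ii) Frame $t$ ends with at most $(P_t-1)^+$ queued tasks.*

*(iii) $\mathbb E\sum_t(P_t-b)^+\le2\delta\,\mathbb E\Gamma$.*

*Proof:* (i) Candidates that preceded the last reset lie above a gate that is no longer live, and hence above $u$. Since that reset, tokens exceed passed tasks by $k$, which is at most $V$ at any arrival. All these passed tasks have level at most $a\le u$. Lemma 1(iii) leaves room for at most $B+V$ candidates.

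(ii) Since the last reset, the queue length is at most $V-k$ plus the number of probes in the frame so far. This follows by induction on events while $k\le V$. Just before the last token, $k=V$.

(iii) If $i\notin\mathcal C$, then $H(i-1)=H(i)+1$. As $y\le\log(1+y)$ on $[0,1]$, this gives $1/H(i)\le\log H(i-1)-\log H(i)$. If $i\in\mathcal C$, then $H(i-1)=1+H(i)/2$, so this difference of logarithms is at least $-1$. In both cases,
$$
\alpha_i\le\kappa\big(\log H(i-1)-\log H(i)\big)+2\delta\,\mathbb 1_{\{i\in\mathcal C\}}.\tag{3}
$$

While a gate opened by an alarm of class $c$ is live, every candidate has class at most $c$. Indeed, the candidate's level exceeds that of the alarm, and $v$ has not increased.

Let $J$ be the largest class of a candidate in frame $t$, or $0$ if there is none. Let $\gamma_t$ gates cease to be live during the frame. Every tag in $\mathcal C$ below $J$ belongs to one of these gates. Summing (3) gives
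$$
S_J\le\kappa\log(L+1)+2\delta(\gamma_t+1)\le b+2\delta\gamma_t .
$$
Condition on the start of the frame, which fixes $J$ and $\gamma_t$. We have $P_t\le\lfloor S_J+U\rfloor$, and this variable has mean $S_J$ and takes at most two adjacent integer values. Thus $(P_t-b)^+$ has conditional mean at most $(S_J-b)^+\le2\delta\gamma_t$. Finally, $\sum_t\gamma_t\le\Gamma$. ∎

**Lemma 4.** *There are at most $2N(1+\log K)$ good alarms. The number $Y$ of good mismatched candidates satisfies*
$$
\mathbb EY\le NA\ln K+256N(1+\log K)+16NL/\kappa+8/\epsilon .
$$

*Proof:* *Step 1: depths halve.* Let $n$ be a good alarm, and let $n'$ be a candidate at least two frames later. The gate $Z_n$ stays live forever. Put $g=Z_n+\lfloor d_n/2\rfloor$. If $g\le u_{n'}$, then $d_{n'}\le u_n-g$. Otherwise $d_{n'}\le g-1-Z_n$. In both cases $d_{n'}\le d_n/2$.

Take any good alarms $n_1<\dots<n_h$ from distinct frames of the same parity. Then
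$$
h\le1+\log K,\qquad \sum_l 1/d_{n_l}\le2.\tag{4}
$$
Each frame has at most $N$ good candidates by Lemma 3(i), so the first claim follows.

*Step 2: probing costs telescope.* The classes $i_l$ of these alarms are nonincreasing. Let $j_1>j_2>\cdots$ be their distinct values, and put $j_r=L+1$ for $r\le0$. A repeated class is the tag of a live gate, and so has $\alpha_{i_l}=\delta$. At the first occurrence of $j_r$, the set $\mathcal C$ contains $j_1,\dots,j_{r-1}$, so
$$
H(j_r)\le\sum_{m\ge1}2^{-m}(j_{r-m}-j_r).
$$
Now $\sum_{r\ge1}(j_{r-m}-j_r)\le mL$ and $\sum_m m2^{-m}=2$. With each $\alpha_{i_l}$ evaluated in its own frame, we get
$$
\sum_l1/\alpha_{i_l}\le h/\delta+2L/\kappa.\tag{5}
$$

*Step 3: intact classes.* Condition on the start of a frame. Let $\mathcal T$ be its set of good mismatched candidates whose class is intact on arrival. By Lemma 3(i), $|\mathcal T|\le N$, and each $n\in\mathcal T$ has position at most $N$ in its class $i$. So $n$ is a probe with probability
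$$
\rho_n\triangleq\min\{\alpha_i/(2N),\ \epsilon d_n\}.
$$
Given this event, any other member of $\mathcal T$ is a probe with probability at most $1/(2N)$. Hence $n$ is the only probe in $\mathcal T$ with probability at least $\rho_n/2$.

The expected total size of the sets $\mathcal T$ is therefore at most twice the expected sum of $1/\rho_n$ over these sole probes. Each sole probe is a good alarm. Applying (4) and (5) to each parity bounds the expected total by
$$
4\Big(2N\Big(\frac{1+\log K}{\delta}+\frac{2L}{\kappa}\Big)+\frac2\epsilon\Big).
$$

*Step 4: other classes.* Suppose a good candidate $n$ arrives in a class $i$ that contains a level $z>u_n$. Then
$$
v-u_n\ge v-z+1\ge A^{i-1}>\frac{v-Z_n+1}{A}\ge\frac{v-\theta^*+1}{A}.
$$
So $u-\theta^*+1$, which lies in $[1,K]$, is multiplied by at most $1-1/A$ during this frame. There are at most $A\ln K$ such frames, each with at most $N$ good candidates. ∎

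We turn to the passed tasks. Define the *true weight* of $\theta$ as $2^j$, where $j$ counts the mismatched samples so far of level at most $\theta$, whether served or not. Let $W$ be the true weight of $[0,u]$. At arrival $i$, the ceiling update lowers $\log W$ by some $\Delta_i\ge0$, before any weights double. Let $\Delta\triangleq\sum_i\Delta_i$.

Define $p_n$ like $\tilde p_n$, but with the true weights. Multiplying weights by a positive nondecreasing function cannot reduce the share of an upper interval. Hence $p_n\le\tilde p_n$.

**Lemma 5.** *The regular tasks contribute at most $8B(\log K-\mathbb E\Delta)$ to (2).*

*Proof:* Initially $\log W=\log K$. A mismatched sample $n$ raises $\log W$ by $\log(1+p_n)\le\min\{1,2p_n\}\le q_n$. At the end, $W$ is at least the weight of $\theta^*$. Therefore
$$
\sum_{n\text{ regular}}\xi_n\Phi_n\big(\mathbb 1_{\{Z_n\le\theta^*\}}-q_n\big)\le\log K-\Delta .
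$$
Both $q_n$ and the regularity of $n$ are determined before $\xi_n$ is used. A regular task is offloaded with conditional probability at least $q_n$. Take expectations and divide by $\rho$. ∎

**Lemma 6.** *The expected number of offloaded passed tasks in $\mathcal E$ is at most $3B\,\mathbb E\Delta+\mathbb E\Gamma/8$.*

*Proof:* We first count samples. Let $n\in\mathcal E$ be passed under gate $a$. Since $u_{e(n)}<Z_n\le a\le u_n$, that gate ceases to be live at an arrival in $(n,e(n)]$. By Lemma 1(ii), at most $B\Gamma$ tasks of $\mathcal E$ are passed. The expected number of samples among them is at most $\rho B\,\mathbb E\Gamma=\mathbb E\Gamma/8$.

The other offloads have expected number at most $\sum_{n\in\mathcal E}\mathbb Eq_n$. Fix $n\in\mathcal E$. Call $m<n$ *recent* if fewer than $V$ tokens separate it from $n$. Samples that are not recent have been served. Define $\bar p_n$ like $p_n$, using only those samples, so that $\bar p_n\le p_n$.

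Let $k_n$ be the sum of $\xi_m$ over all recent tasks of level at most $u_n$. Then $\tilde p_n\le2^{k_n}\bar p_n$. These tasks form a set fixed by the input, of size at most $N\le3B$ by Lemma 1(iii). Their coins are independent of $\bar p_n$. Thus
$$
\mathbb Eq_n\le2(1+\rho)^{3B}\,\mathbb E\bar p_n\le2e^{3/8}\,\mathbb Ep_n\le3\,\mathbb Ep_n .
$$

Let $W^-$ be the true weight of the thresholds in $[0,u]$ that are below $Z_n$, and follow $\log(W/W^-)$. After the ceiling update at $n$, it equals $-\log(1-p_n)\ge p_n$. After the update at $e(n)$, it equals zero. Doubling the weights of an upper interval cannot lower it, and the update at arrival $i$ lowers it by at most $\Delta_i$. Hence $p_n\le\sum_{n<i\le e(n)}\Delta_i$, and Lemma 1(ii) gives $\sum_{n\in\mathcal E}p_n\le B\Delta$. ∎

*Proof of Theorem 1:* Let $F$ count the tasks that find the buffer full and whose level is at most the ceiling at the end of their frame. Let $M$ count the offloaded mismatched probes that are not good. Good passed tasks that are not regular are counted in $F$. Candidates contribute at most $Y-M$ to the sum in (2), and tasks with $Z_n>u_n$ contribute zero. By Lemma 5, the regret is at most
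$$
8B(\log K-\mathbb E\Delta)+\mathbb EF+\mathbb EY-\mathbb EM.\tag{6}
$$

Apply Lemma 2 to each frame, using Lemma 3(ii) for its initial queue. If $s\ge1$, then $2b-1\le s$, and so
$$
(P_{t-1}-1)^++P_t-s\le(P_{t-1}-b)^++(P_t-b)^+ .
$$
Thus $F$ is at most the count in Lemma 6 plus $2\sum_t(P_t-b)^+$.

If $s=0$, then $b=1$, and the same bound holds after adding the number of probes in $\mathcal E$. Task $n\in\mathcal E$ is a probe with probability at most $\epsilon d_n\le\epsilon(u_n-u_{e(n)})$. By Lemma 1(ii) with $y_i=u_{i-1}-u_i$, the added term has mean at most $\epsilon BK$.

Lemmas 3(iii) and 6 now give
$$
\mathbb EF\le3B\,\mathbb E\Delta+\tfrac14\mathbb E\Gamma+\mathbb 1_{\{s=0\}}\epsilon BK .
$$
Every alarm is good, or is counted in $M$ or $F$. So $\Gamma\le2\big(2N(1+\log K)+M+F\big)$ by Lemma 4. Substituting and rearranging,
$$
\mathbb EF\le6B\,\mathbb E\Delta+\mathbb EM+2N(1+\log K)+2\cdot\mathbb 1_{\{s=0\}}\epsilon BK .
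$$
The terms in $\Delta$ and $M$ are absorbed by the negative terms of (6). By Lemma 4, the regret is
$$
O\big(BA\log K+BL/\kappa+1/\epsilon+\mathbb 1_{\{s=0\}}\epsilon BK\big).
$$
Finally, $L\le2\log K/\log A$ and $\log A=\Omega(\log(2+x))$. Hence $L/\kappa=O\big((1+x/\log A)\log K\big)=O(\psi(x)\log K)$. ∎

### B. Stochastic Traffic

**Corollary 1.** *Consider $T\ge2$ i.i.d. time slots, each with at most $\lambda_m$ arrivals and $\mu_m$ tokens. Suppose the mean service per slot exceeds the mean offload of threshold $\theta_0$ by at least $\gamma>0$. Set $B=\lambda_m+\lceil(\lambda_m+\mu_m)^2\gamma^{-1}\ln T\rceil$ and $s=1$. The expected total error of Gated Hedge exceeds that of $\theta_0$ by $O(B\,\psi(\log\log K)\log K)$.*

*Proof:* If $\theta_0$ is infeasible, its offloads exceed the tokens by at least $y=B-\lambda_m$ over some interval of slots. For an interval of $j$ slots, Hoeffding's inequality bounds this probability by
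$$
\exp\Big(-\frac{2(y+j\gamma)^2}{j(\lambda_m+\mu_m)^2}\Big)\le\exp\Big(-\frac{8y\gamma}{(\lambda_m+\mu_m)^2}\Big)\le T^{-8}.
$$
So $\theta_0$ is infeasible with probability at most $T^{-6}$, and this event costs at most $\lambda_mT$ errors. Otherwise $E^{\theta^*}\le E^{\theta_0}$, and Theorem 1 applies conditionally on the input. ∎

## VI. Lower Bounds

### A. Forcing a Full Buffer

Fix a policy $\pi$, and write $r=r(\pi)$. We may assume $r<\infty$. All inputs below are built from the law of $\pi$, never from its realized random bits.

**Definition 9.** A *batch* is $B$ consecutive arrivals of one level. A *round* is a sequence of batches followed by $V$ tokens. An input is *closed* if it is a sequence of rounds. Batches appended to a closed input form an *open round*. An input is *standard* if exactly its level-1 tasks are mismatched.

The *load* of a batch is the expected number of its tasks that $\pi$ offloads. The load of a round is the sum over its batches.

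The load of a batch does not depend on later events, and a round has load at most $V$. A threshold is feasible for a closed input exactly when each round has at most one batch at or below it. After a closed input, the device and all feasible thresholds have empty queues.

**Lemma 7.** *Suppose the thresholds in $[y,y+D)$ are feasible and make no errors on a closed input $\omega$. If $\pi$ makes $\eta$ expected errors on $\omega$, then $r\ge\eta+R(D)$.*

*Proof:* Take any input $\omega'$ of the problem with $D$ thresholds, add $y$ to its levels, and append it to $\omega$. The behavior of $\pi$ after $\omega$ is a randomized policy for that problem. Threshold $y+\theta^*(\omega')$ is feasible for the whole input, and makes the same errors as $\theta^*(\omega')$ does on $\omega'$. Take the supremum over $\omega'$. ∎

Taking $\omega$ empty shows that $R$ is nondecreasing.

**Definition 10.** The policy is *$(D,m,p)$-vigilant* if no closed standard input has, for some $y$, both of the following properties:

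- it contains $m$ batches with levels in $[2,y]$ and loads at most $p$;
- threshold $y+D-1$ is feasible.

The policy is *$(D,\mu)$-forceable* if the following holds for every closed standard input and every window $[z,z+D)$ of its feasible thresholds with $z\ge2$. There is a standard extension, using only levels in the window, that ends in an open round of load at least $\mu$.

Forceability is preserved when $D$ increases. The empty extension shows that every policy is $(D,0)$-forceable.

**Lemma 8.**

*(i) A $(D,m,p)$-vigilant policy is $(D,p)$-forceable.*

*(ii) A $(D,m,p)$-vigilant, $(D,\mu)$-forceable policy is $\big(D\binom{m+c}{c},\ \mu+cp\big)$-forceable for every integer $c\ge0$.*

*(iii) A $(D,\mu)$-forceable policy has $r\ge\lfloor(K-2)/D\rfloor(\mu-s)$.*

*Proof:* (i) Append rounds consisting of one batch of level $z$. They preserve feasibility, so one of the first $m$ has load above $p$. Stop before its tokens.

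(ii) We prove the following claim by induction on $i+j$. From any closed standard input and any feasible window $[z,z+D\binom{i+j}{i})$ with $z\ge2$, there is a standard extension within the window of one of two kinds:

- (a) it ends in an open round of load at least $\mu+ip$;
- (b) it is closed, and for some $y\ge z$ it contains $j$ batches of level at most $y$ and load at most $p$, while $y+D-1$ remains feasible.

For $i=0$, forceability gives (a). For $j=0$, the empty extension gives (b) with $y=z$.

Otherwise, split the window into a lower part of size $D\binom{i+j-1}{i}$ and an upper part of size $D\binom{i+j-1}{i-1}$. Apply the claim for $(i-1,j)$ to the upper part. If it gives (b), we are done. If it gives (a), append a batch of level $z$ to the open round. If this batch has load above $p$, we have (a).

In the remaining case, close the round. Only one new batch lies in the lower part, so that part remains feasible. Apply the claim for $(i,j-1)$ to it. Outcome (a) is as required. In outcome (b), the batch of level $z$ supplies the $j$th batch. This proves the claim. For $(i,j)=(c,m)$, vigilance excludes (b).

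(iii) Take $\lfloor(K-2)/D\rfloor$ disjoint windows in $[2,K)$, from the top down. In each, force an open round of load at least $\mu$, append a mismatched batch of level 1, and close the round. All thresholds below the window remain feasible. The last batch has load at most $V-\mu$, and so causes at least $\mu-s$ expected errors. Threshold 1 is feasible and makes no errors. ∎

**Lemma 9.** *Let $1\le D\le K$.*

*(i) If $mB/2>r-R(D)$, then $\pi$ is $(D,m,1/(2m))$-vigilant.*

*(ii) If $\pi$ is deterministic or label-free and $m(B-p)>r$, then $\pi$ is $(1,m,p)$-vigilant.*

*Proof:* Suppose an input violates vigilance, with $m$ batches and level $y$.

(i) By Markov's inequality, with probability at least $1/2$ no task of these batches is offloaded. Make all their tasks mismatched. On that event the run is unchanged, so $\pi$ makes at least $mB/2$ expected errors. Thresholds at least $y$ make none. Lemma 7 gives $r\ge mB/2+R(D)$, a contradiction.

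(ii) If $\pi$ is label-free, make all tasks of these batches mismatched. If it is deterministic, do so only for the tasks it does not offload. In both cases its decisions are unchanged, and it makes at least $m(B-p)$ expected errors. Threshold $y$ makes none, which is a contradiction. ∎

### B. Randomized Policies

**Theorem 2.** *Let $K\ge4$.*

*(i) If $0\le s\le B$, then $R(K)\ge\frac B3\lfloor\log_4K\rfloor$.*

*(ii) If $s=0$, then $R(K)\ge\min\{(K-2)/4,\ \sqrt{B(K-2)/8}\}$.*

*(iii) If $1\le s\le B$ and $\log K\ge(\log B)^2$, then $R(K)=\Omega\big(B\log K\cdot\psi(\log\log K/s)\big)$.*

*Proof:* (i) With $4D$ thresholds, present batches of levels $3D,2D,D$ with no tokens between them. One of them, of level $y$, has load at most $V/3\le2B/3$. Delete the later batches, make only this batch mismatched, and close the round. Its load is unchanged, since no label is revealed before a token. The thresholds in $[y,y+D)$ are feasible and make no errors. Lemma 7 gives $R(4D)\ge B/3+R(D)$, and we iterate.

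(ii) Let $m=\lfloor2r/B\rfloor+1$. Lemmas 9(i) and 8(i) show that $\pi$ is $(1,1/(2m))$-forceable. Lemma 8(iii) gives $2mr\ge K-2$. Hence $4r^2/B+2r\ge K-2$, and one of the two terms is at least $(K-2)/2$.

(iii) Put $\ell=\log\log K$. If $\ell/s<2^{14}$, part (i) suffices. Otherwise, let $\Lambda\ge2$ be the largest integer with $\Lambda\log\Lambda\le\ell/(2^{13}s)$, so that $\Lambda=\Omega(\psi(\ell/s))$. Put $X_0=\lfloor\log K\rfloor$, and suppose for a contradiction that $R(K)\le\Lambda BX_0/2$.

*Choice of scale.* Let $X$ minimize $R(2^X)-\Lambda BX$ over $\{0,\dots,X_0\}$. Comparing with $X_0$ and using $R\ge0$ gives $X\ge X_0/2\ge2^{\ell-2}$. By minimality,
$$
R(2^X)-R(2^{X-j})\le\Lambda Bj\qquad(1\le j\le X).
$$
Take a policy $\pi$ for $2^X$ thresholds with $r\le R(2^X)+B\le(\Lambda X+1)B$. Since $\Lambda j+1<2\Lambda j$, Lemma 9(i) shows that
$$
\pi\text{ is }\Big(2^{X-j},\ 4\Lambda j,\ \frac1{8\Lambda j}\Big)\text{-vigilant for every }j\in[X].
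$$

*One halving of $j$.* Let $\beta$ be the power of two in $[64\log\Lambda,128\log\Lambda)$. Then $12\Lambda\beta\le2^{\beta/2}$ and $\beta\le\ell\le X^{2/3}$. For a power of two $j\in[X^{2/3},X]$, take $m=4\Lambda j$ and $c=j/\beta$. We have
$$
\binom{m+c}{c}\le\big(e(4\Lambda\beta+1)\big)^{j/\beta}\le(12\Lambda\beta)^{j/\beta}\le2^{j/2}.
$$
By Lemma 8(ii), if $\pi$ is $(2^{X-j},\mu)$-forceable, then it is $\big(2^{X-j/2},\ \mu+1/(8\Lambda\beta)\big)$-forceable.

*All halvings.* Start from $\mu=0$, and apply this step to the powers of two in $[X^{2/3},X]$ in decreasing order. There are at least $\lfloor\frac13\log X\rfloor\ge\ell/4$ of them. So $\pi$ is $(D,\mu)$-forceable, where $D$ is a power of two and
$$
D\le2^{X-X^{2/3}/2},\qquad \mu\ge\frac{\ell}{2^{12}\Lambda\log\Lambda}\ge2s\ge s+1 .
$$
Lemma 8(iii) gives $r\ge2^{X^{2/3}/2}-2$. On the other hand, $B\le2^{\sqrt{\log K}}\le2^{2\sqrt X}$ and $\Lambda\le X$, so $r\le(X^2+1)2^{2\sqrt X}$. These bounds are incompatible, because $X\ge2^{\ell-2}$ and $\ell\ge2^{14}$. ∎

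Theorems 1 and 2 prove (1). For $s=0$, note that $\log K\ge(\log B)^2$ implies both $B\le K$ and $B\,\psi(\log\log K)\log K=O(\sqrt{BK})$.

### C. Deterministic and Label-Free Policies

**Theorem 3.** *Let $K\ge4$ and $c=\lfloor V/B\rfloor\ge1$. Every policy that is deterministic or label-free has*
$$
r\ge\Big(B-\frac{V}{c+1}\Big)\Big(\big\lfloor(K-2)^{1/c}\big\rfloor-1\Big).
$$
*Some policy that is both deterministic and label-free has $r\le cB\lceil K^{1/c}\rceil$.*

*Proof:* *Lower bound.* Let $m=\lfloor(K-2)^{1/c}\rfloor-1$. If the bound fails, then $m(B-p)>r$ for some $p>V/(c+1)$. By Lemmas 9(ii) and 8(i)–(ii), $\pi$ is $\big(\binom{m+c}{c},(c+1)p\big)$-forceable. Since $\binom{m+c}{c}\le(m+1)^c\le K-2$, a window of this size is available on the empty input. We obtain a round of load above $V$, which is impossible.

*Upper bound.* Let $g=\lceil K^{1/c}\rceil$. For $0\le j\le c$, a *$j$-block* is an interval $[ig^{c-j},(i+1)g^{c-j})$ with $i$ an integer. The *type* of a task with $Z_n\le u_n$ is the largest $j\in[c]$ for which $Z_n$ and $u_n$ share a $(j-1)$-block.

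The device simulates the shadow queue and keeps counters $k_1,\dots,k_c$, initially zero. It offloads a task of type $j$ exactly when $k_j<B$, and then increments $k_j$. It offloads no other tasks. When the shadow queue serves a task of type $j$, it replaces $k_j$ by $(k_j-1)^+$. By induction, the device queue is at most $\sum_jk_j\le cB\le V$.

Let $h_j$ be the number of type-$j$ tasks in the shadow queue. The quantity $(k_j-h_j)^+$ falls by one at each rejection of type $j$, since $k_j=B$ and $h_j<B$ just before that task joins. It rises only through evictions of type $j$, by at most one per evicted task.

Good tasks of type $j$ arrive only after the ceiling has entered the $(j-1)$-block of $\theta^*$. At that moment, $(k_j-h_j)^++h_j\le B$. Afterwards the ceiling changes its $j$-block at most $g-1$ times. A type-$j$ task that arrives later and is evicted must be in the shadow queue just before one of these changes, so there are at most $(g-1)B$ such tasks. Hence at most $gB$ good tasks of type $j$ are rejected. Sum over $j$. ∎

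*Remark 4.* For $B\ge2$ and one spare slot, Theorem 3 gives minimax regret $\Theta(BK)$ without labels, and also without randomization. With both, Theorem 1 gives $O(B\log K\,\log\log K/\log\log\log K)$ as $K\to\infty$.

## VII. Conclusion

We determined the minimax regret of HI with an offload queue against the best threshold of bounded backlog, for every buffer size between $B$ and $2B$ when $\log K\ge(\log B)^2$. The regret is independent of the horizon, and the first spare slot lowers its dependence on $K$ from a square root to nearly a logarithm. Although the benchmark does not depend on the labels, attaining this rate requires both labels and randomization.

The results concern inputs fixed in advance, and the benchmark excludes a threshold after a single overflow. We have not optimized constants or run simulations. In particular, the iterated-logarithm factor in the lower bound appears only for extremely large $K$. The exact rate remains open for buffers much larger than $2B$, and for smaller $K$.
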